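# A DIRECT PROOF OF CONVERGENCE OF THE MANN AND ISHIKAWA ITERATIONS FOR STRONGLY ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $E$ be a real Banach space whose duality map is uniformly continuous on bounded sets, and let $T:E\to E$ be continuous and strongly accretive. We give a short proof that the Mann iteration for $Tx=f$, with steps that tend to zero and have divergent sum, converges to the solution whenever the iterates and their images are bounded. The iterates are shown directly to be Cauchy, so no existence theorem is needed. For Lipschitzian $T$, the same argument covers bounded Ishikawa iterations whose inner steps also tend to zero.

## 1. Introduction

Throughout, $E$ is a smooth real Banach space. Thus each $x\in E$ has exactly one functional $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. A map $T$ from a set $D\subset E$ into $E$ is *strongly accretive* if, for some $k>0$,

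$$\langle Tx-Ty,J(x-y)\rangle\ge k\|x-y\|^2\qquad(x,y\in D).\tag{1}$$

Such a map is clearly injective.

Park and Jeong [14] studied the Mann and Ishikawa iterations for the equation $Tx=f$ when $E$ satisfies one of the following conditions.

- **(J1)** $J$ is uniformly continuous on bounded sets.
- **(J2)** $\langle x-y,Jx-Jy\rangle\le\|x-y\|^2$ for all $x,y\in E$.
- **(J3)** On each bounded set, $\langle x-y,Jx-Jy\rangle\le c(\|x-y\|)$ for some function $c$ with $c(t)/t\to0$ as $t\to0^+$.

Their main theorem [14, Theorem 3.1] concerns the Mann iteration for continuous $T$. Closely related theorems, some of them more general, are due to Nevanlinna and Reich [12], Osilike [13], Zhou and Jia [15] and Chidume [2].

The shortest proofs we know have three parts. First, a solution $x^*$ is assumed or is taken from an existence theorem, such as those of Deimling [5] or Morales [11]. The classical route to these theorems passes through the differential equation $u'=f-Tu$. Next, $\|x_{n+1}-x^*\|$ is estimated, usually by $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$ (see, e.g., [1]). Finally, a lemma on real sequences is applied. Kohlenbach and Powell [9] unify many proofs of the last two parts, with $x^*$ assumed to exist, by a descent principle [9, Lemma 3.4]: while the distance to $x^*$ exceeds $\varepsilon$, it falls by a fixed multiple of the step size.

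Our purpose is to replace all three parts by one argument of this descent type, applied to the distance between two iterates. If two late iterates are at least $\varepsilon$ apart, then moving a suitable one of them a step *backwards* increases their distance by a fixed multiple of the step size. Repeating this contradicts boundedness, so the sequence is Cauchy. The argument is about as long as the last two parts of the usual proof. It removes the first and deepest part altogether, and it quotes no outside result.

Estimates with two indices go back to Crandall and Liggett [3] and Kobayashi [8], and Crandall and Pazy [4] used discrete approximations to solve accretive equations. A weighted sum of the two inequalities (4) below gives a recursion of Kobayashi's type. We keep only the better of the two, so there is no recursion to solve. We have not met this step in the literature. The use of uniform continuity of $J$ to compare approximate solutions goes back to Kato [7].

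Two hypotheses are used in the proofs in [14] but are missing from the printed theorems. The Mann theorem needs the images of the iterates to be bounded, and the proofs of the Ishikawa theorems need the outer steps to tend to zero. Both follow from the definitions of the processes in [14, Section 2], where the iterated map sends the set $C$ into itself and the outer steps are at most the inner ones. Read without those conventions, the theorems are false (Examples 3.4 and 3.5). We therefore keep the printed hypotheses and prove a necessary and sufficient condition for convergence. This gives the three theorems of [14] under their conventions, and in every other case in which their conclusions hold.

## 2. Preliminaries

Let $S$ be a map, let $x_0$ be a starting point, and let $\lambda_n,\beta_n\in(0,1)$.

**[A]** The *Ishikawa sequence* [6] of $S$ is given by
$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nSy_n,\qquad y_n=(1-\beta_n)x_n+\beta_nSx_n.$$

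**[B]** The *Mann sequence* [10] of $S$ is given by
$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nSx_n.$$

Our only lemma is a standard fact that reduces the three conditions on $E$ to the first.

**LEMMA 2.1.** *Each of* (J2) *and* (J3) *implies* (J1).

PROOF. Condition (J2) is (J3) with $c(t)=t^2$, so assume (J3). Let $\|x\|,\|y\|\le R$ and $\|x-y\|=t^2$ with $0<t<1$, and take $c$ for the ball of radius $R+1$. For a unit vector $h$ put $z=x+th$, so that $0<\|z-y\|\le2t$. Since $\langle z-x,Jz-Jx\rangle\ge(\|z\|-\|x\|)^2\ge0$ and $z-x=(z-y)+(y-x)$,
$$t\langle h,Jx-Jy\rangle\le\langle z-x,Jz-Jy\rangle\le c(\|z-y\|)+(2R+1)t^2.$$
Hence $\|Jx-Jy\|\le2\sup_{0<s\le2t}|c(s)|/s+(2R+1)t$, which tends to $0$ with $t$. □

## 3. Strong convergence to the solution of $Tx=f$ for strongly accretive $T$

We treat both iterations at once. For the Mann sequence, the vector $v_n$ below is simply $Tx_n-f$.

**THEOREM 3.1.** *Let $E$ satisfy one of* (J1)–(J3), *let $D\subset E$ be closed, let $T:D\to E$ be continuous and strongly accretive, and let $f\in E$. Let $\lambda_n>0$ and $\sum\lambda_n=\infty$. Suppose that $\{x_n\}\subset D$ and $\{v_n\}\subset E$ are bounded and*
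$$x_{n+1}=x_n-\lambda_nv_n,\qquad x_{n+1}-x_n\to0,\qquad v_n-(Tx_n-f)\to0.\tag{2}$$
*Then $Tx=f$ has a unique solution in $D$, and $\{x_n\}$ converges strongly to it.*

PROOF. Write $d(m,n)=\|x_m-x_n\|$. By boundedness, (2), (J1) and (1), as $m,n\to\infty$,
$$\begin{aligned}\langle v_m-v_n,J(x_{m+1}-x_{n+1})\rangle&=\langle Tx_m-Tx_n,J(x_m-x_n)\rangle+o(1)\\&\ge k\,d(m+1,n+1)^2+o(1).\end{aligned}\tag{3}$$
Fix $\varepsilon>0$ and put $\gamma=k\varepsilon/4$. Choose $N$ so that the last error term has absolute value at most $k\varepsilon^2/2$ for $m,n\ge N$.

Suppose that $m,n\ge N$ and $r:=d(m+1,n+1)\ge\varepsilon$. The functional $j=J(x_{m+1}-x_{n+1})/r$ has norm one. Applying it to $x_m-x_{n+1}$ and to $x_{m+1}-x_n$ gives
$$d(m,n+1)\ge r+\lambda_m\langle v_m,j\rangle,\qquad d(m+1,n)\ge r+\lambda_n\langle -v_n,j\rangle.\tag{4}$$
By (3), $\langle v_m,j\rangle+\langle -v_n,j\rangle\ge 2\gamma$, so one of these two terms is at least $\gamma$. Thus, *if two indices exceed $N$ and the corresponding distance is at least $\varepsilon$, one of them can be lowered, say from $i+1$ to $i$, so that the distance grows by at least $\gamma\lambda_i$.*

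Now let $p\ge q>N$ and $d(p,q)\ge\varepsilon$. Since the distance only grows, we may repeat this move until one index equals $N$. That index has made every move $i+1\mapsto i$ with $N\le i<q$. Therefore
$$\gamma\sum_{i=N}^{q-1}\lambda_i\le\sup_{m,n}d(m,n)<\infty,$$
which is impossible for large $q$. Hence $\{x_n\}$ is Cauchy.

Let $x^*\in D$ be its limit. By continuity $v_n\to Tx^*-f$. Since $\sum\lambda_n=\infty$, the weighted averages have the same limit, so
$$Tx^*-f=\lim_{n\to\infty}\frac{\sum_{i<n}\lambda_iv_i}{\sum_{i<n}\lambda_i}=\lim_{n\to\infty}\frac{x_0-x_n}{\sum_{i<n}\lambda_i}=0.$$
The solution is unique because $T$ is injective. □

In the next two corollaries, $E$ satisfies one of (J1)–(J3), $C\subset E$ is bounded, $f\in E$, and $Sx=f-Tx+x$. The first is the main theorem of Park and Jeong.

**COROLLARY 3.2** (cf. [14, Theorem 3.1]). *Let $T:E\to E$ be continuous and strongly accretive, and let $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Suppose that the Mann sequence $\{x_n\}$ of $S$ lies in $C$. Then it converges strongly to the unique solution of $Tx=f$ if and only if $\{Sx_n\}$ is bounded. In particular, it does so if $S(C)\subset C$.*

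PROOF. If $\{Sx_n\}$ is bounded, apply Theorem 3.1 with $v_n=x_n-Sx_n=Tx_n-f$. The converse follows from the continuity of $S$. □

**COROLLARY 3.3** (cf. [14, Theorem 3.2]). *Let $T:E\to E$ be Lipschitzian and strongly accretive, and let $\beta_n\to0$ and $\sum\lambda_n=\infty$. Suppose that the Ishikawa sequence $\{x_n\}$ of $S$ lies in $C$. Then it converges strongly to the unique solution of $Tx=f$ if and only if $x_{n+1}-x_n\to0$. In particular, it does so if $\lambda_n\to0$.*

PROOF. Put $v_n=x_n-Sy_n$, so that $x_{n+1}=x_n-\lambda_nv_n$. If $L$ is a Lipschitz constant for $T$, then $\{Tx_n\}$ is bounded and
$$\|v_n-(Tx_n-f)\|=\|Sx_n-Sy_n\|\le(1+L)\beta_n\|Tx_n-f\|\to0.$$
So $\{v_n\}$ is bounded, and Theorem 3.1 applies whenever $x_{n+1}-x_n\to0$. This condition is clearly necessary, and it holds if $\lambda_n\to0$. □

The following examples play no part in the proofs. They show that the conditions in the two corollaries do not follow from the other hypotheses.

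**EXAMPLE 3.4.** Let $E=\ell^2$ with orthonormal basis $\{e_n\}_{n\ge0}$, let $C$ be the closed unit ball, and let $f=0$. Put $\lambda_n=1/(n+2)$ and $u_n=(1-\lambda_n)e_n-e_{n+1}$. Take a continuous nondecreasing function $\varphi$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$, and define
$$Tx=x+\sum_{n\ge0}\lambda_n^{-1}\varphi(\langle x,u_n\rangle)\,u_n.$$
Since $\|u_n\|\le2$ and $\langle x,u_n\rangle\to0$, only finitely many terms are nonzero on the ball of radius $1/16$ about any given $x$. So $T$ is continuous. Since $\varphi$ is nondecreasing, (1) holds with $k=1$.

We have $\langle e_n,u_n\rangle\ge1/2$ and $\langle e_n,u_i\rangle\le0$ for $i\ne n$. Hence $Te_n=e_n+u_n/\lambda_n$, that is, $e_n-\lambda_nTe_n=e_{n+1}$. The Mann sequence starting at $e_0$ is therefore $\{e_n\}$, which lies in $C$ and does not converge strongly.

**EXAMPLE 3.5.** Let $E=\mathbb R$, $C=[-1,1]$, $f=0$ and $Sx=\max\{-1,\min\{1,-3x\}\}$. Then $T=I-S$ is Lipschitzian and strongly accretive. Take $\lambda_n=2/3$, $\beta_n=1/(n+9)$ and $x_0=1/2$. If $x_n=1/2$, then $y_n\ge1/3$, so $Sy_n=-1$ and $x_{n+1}=-1/2$. Since $S$ is odd, the Ishikawa sequence is $x_n=(-1)^n/2$.

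## 4. Strong convergence to the fixed point of a Lipschitz strong pseudocontraction

Theorem 3.1 also gives the fixed point theorem of [14], including the existence of the fixed point. A map $T:C\to C$ is *strongly pseudocontractive* if, for some $t>1$,
$$\|x-y\|\le\|(1+r)(x-y)-rt(Tx-Ty)\|\qquad(x,y\in C,\ r>0).\tag{5}$$

**THEOREM 4.1** (cf. [14, Theorem 4.1]). *Let $E$ satisfy one of* (J1)–(J3), *and let $C\subset E$ be nonempty, bounded, closed and convex. Let $T:C\to C$ be Lipschitzian and strongly pseudocontractive, and let $\beta_n\to0$ and $\sum\lambda_n=\infty$. Then the Ishikawa sequence of $T$ starting at $x_0\in C$ converges strongly to the unique fixed point of $T$ if and only if $x_{n+1}-x_n\to0$. In particular, it does so if $\lambda_n\to0$.*

PROOF. We first check the known fact that $I-T$ is strongly accretive, by the argument of Kato [7]. Put $u=x-y$ and $w=u-t(Tx-Ty)$. By (5), $\|u\|\le\|u+rw\|$, so
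$$r\langle w,J(u+rw)\rangle=\|u+rw\|^2-\langle u,J(u+rw)\rangle\ge0.$$
Dividing by $r$ and letting $r\to0^+$ gives $\langle w,Ju\rangle\ge0$. This is (1) for $I-T$, with $k=1-1/t$.

Now put $v_n=x_n-Ty_n$, and let $L$ be a Lipschitz constant for $T$. Then $x_{n+1}=x_n-\lambda_nv_n$, $\|v_n\|\le\operatorname{diam}C$, and
$$\|v_n-(I-T)x_n\|\le L\beta_n\operatorname{diam}C\to0.$$
If $x_{n+1}-x_n\to0$, as happens when $\lambda_n\to0$, then Theorem 3.1 applies to $I-T$ with $D=C$ and $f=0$. The converse is clear. □

The map $S$ of Example 3.5 is nonincreasing and sends $[-1,1]$ into itself, so it satisfies (5). Thus the condition $x_{n+1}-x_n\to0$ cannot be omitted here either.

## References

[1] S.-S. Chang, *On Chidume's open questions and approximate solutions of multivalued strongly accretive mapping equations in Banach spaces*, J. Math. Anal. Appl. **216** (1997), 94–111.

[2] C. E. Chidume, *Global iteration schemes for strongly pseudo-contractive maps*, Proc. Amer. Math. Soc. **126** (1998), 2641–2649.

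[3] M. G. Crandall and T. M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math. **93** (1971), 265–298.

[4] M. G. Crandall and A. Pazy, *On the range of accretive operators*, Israel J. Math. **27** (1977), 235–246.

[5] K. Deimling, *Zeros of accretive operators*, Manuscripta Math. **13** (1974), 365–374.

[6] S. Ishikawa, *Fixed points by a new iteration method*, Proc. Amer. Math. Soc. **44** (1974), 147–150.

[7] T. Kato, *Nonlinear semigroups and evolution equations*, J. Math. Soc. Japan **19** (1967), 508–520.

[8] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, J. Math. Soc. Japan **27** (1975), 640–665.

[9] U. Kohlenbach and T. Powell, *Rates of convergence for iterative solutions of equations involving set-valued accretive operators*, arXiv:1908.06734.

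[10] W. R. Mann, *Mean value methods in iteration*, Proc. Amer. Math. Soc. **4** (1953), 506–510.

[11] C. Morales, *Surjectivity theorems for multi-valued mappings of accretive type*, Comment. Math. Univ. Carolin. **26** (1985), no. 2.

[12] O. Nevanlinna and S. Reich, *Strong convergence of contraction semigroups and of iterative methods for accretive operators in Banach spaces*, Israel J. Math. **32** (1979), 44–58.

[13] M. O. Osilike, *Ishikawa and Mann iteration methods for nonlinear strongly accretive mappings*, Bull. Austral. Math. Soc. **46** (1992), 413–424.

[14] J. Y. Park and J. U. Jeong, *Ishikawa and Mann iteration methods for strongly accretive operators*, Comm. Korean Math. Soc. **13** (1998), no. 4, 765–773.

[15] H. Zhou and Y. Jia, *Approximation of fixed points of strongly pseudocontractive maps without Lipschitz assumption*, Proc. Amer. Math. Soc. **125** (1997), 1705–1709.
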